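# The critical learning rate of the power-law dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power-law dynamic is an SDE model of stochastic gradient descent near a minimum. Chen, Du, Ma and Meng proved that it is ergodic for small learning rates. We characterize all learning rates at which it is ergodic. When the Hessian commutes with the two noise matrices, we prove that a single critical learning rate $\eta_c$ separates ergodicity from transience. Solutions driven by the same noise merge exponentially fast below $\eta_c$, and they can separate exponentially fast above it. In dimension $d\ge3$, the number $1/\eta_c$ lies between the sum of the $d-2$ smallest and the sum of the $d-2$ largest eigenvalues of an explicit matrix, and every intermediate value occurs. Without commutation, ergodicity can be lost and then regained as the learning rate grows.

**Keywords:** stochastic gradient descent · power-law dynamic · ergodicity · synchronization · critical learning rate

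## 1 Introduction

Most large models in machine learning are trained by stochastic gradient descent (SGD), whose long-run behavior depends strongly on the learning rate. A common way to study this dependence is to replace SGD by a stochastic differential equation (SDE) [12].

Near a minimum, the covariance of the gradient noise is approximately quadratic in the state. This leads to the *power-law dynamic* of [13, 5], which includes homogenized SGD for noisy least squares [15, 17]. Chen, Du, Ma and Meng [5, Section 4] drove two solutions by the same Brownian motion and estimated their distance in mean square. They obtained ergodicity for learning rates below an explicit number $\eta_0$, which equals $d^{-3}$ when all matrices are the identity.

Several results go further for related models. Schertzer and Pillaud-Vivien [19] proved Wasserstein convergence for least-squares SDEs with small step size. Jiao and Keller-Ressel [10] bounded the moments of homogenized SGD under a condition which, without regularization, is mean-square stability. The mean-square threshold of discrete SGD is known exactly [16]. Some isotropic models have explicit invariant densities [15, 20].

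Beyond the mean-square range, stability is usually described by the sign of a Lyapunov exponent [11, 8, 21, 3]. That criterion does not tell us whether the sign changes only once, or where. For a planar model of a noisy limit cycle, uniqueness of the sign change was derived from an explicit formula [7]. We know of no such formula for the general power-law dynamic.

In this paper we answer both questions. After the preliminaries (Section 2), we give in Section 3 a necessary and sufficient condition for ergodicity for arbitrary matrices, together with an explicit sufficient condition weaker than that of [5]. This part adapts the classical method of Khasminskii [11]. Our main result is in Section 4. If the Hessian commutes with the noise matrices, there is exactly one critical learning rate, and the coupling used in [5] succeeds below it and fails above it. In Section 5 we find the optimal bounds on this rate. In Section 6 we show that the commutation assumption cannot be dropped in any dimension $d\ge2$. All results concern the SDE, not its discretization.

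## 2 Background and preliminaries

### 2.1 Background in machine learning

Let $v_t\in\mathbb R^d$ be the displacement of the parameter from a minimum with Hessian $H$, and let $\eta>0$ be the learning rate. The power-law dynamic is
$$dv_t=-Hv_t\,dt+\sqrt{\eta\,(1+v_t^T\Sigma_Hv_t)}\;\Sigma_g^{1/2}\,dB_t, \tag{2.1}$$
where $H,\Sigma_g,\Sigma_H$ are symmetric and positive definite. We write $v_t^x$ for the solution started at $x$, always with the same Brownian motion $B$. The extreme eigenvalues of $H$ are $h_{\min}$ and $h_{\max}$.

The ergodicity condition of [5] is
$$\eta<\eta_0:=\frac{h_{\min}}{d^2g_{\max}^2\operatorname{tr}\Sigma_H}, \tag{2.2}$$
where $g_{\max}$ is the largest entry of $\Sigma_g^{1/2}$ in an eigenbasis of $H$.

For $d=1$, the invariant density $(1+\Sigma_Hv^2)^{-1-H/(\eta\Sigma_g\Sigma_H)}$ is integrable for every $\eta$. This also settles the decoupled model of [5], which is a product of one-dimensional dynamics. We therefore assume $d\ge2$ and study the full equation (2.1). Its coordinates interact through the scalar factor even when all three matrices are diagonal.

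### 2.2 Preliminaries on the generator

Put
$$A=\Sigma_g^{-1/2}H\Sigma_g^{1/2},\qquad M=\Sigma_g^{1/2}\Sigma_H\Sigma_g^{1/2},\qquad q(x)=x^TMx.$$
We write $|x|$ for the Euclidean norm and $\|x\|=\sqrt{q(x)}$. The process $X_t=\Sigma_g^{-1/2}v_t$ solves
$$dX_t=-AX_t\,dt+\sqrt{\eta(1+q(X_t))}\,dB_t ,$$
and we give all proofs in these coordinates. The generator is
$$\mathcal A=\mathcal L_\eta+\tfrac\eta2\Delta,\qquad \mathcal L_\eta=\tfrac\eta2\,q\,\Delta-Ax\cdot\nabla .$$
By the triangle inequality,
$$\big|\sqrt{1+q(x)}-\sqrt{1+q(y)}\big|\le\|x-y\|. \tag{2.3}$$
Thus the coefficients are smooth and globally Lipschitz, and the noise is nondegenerate. We use two standard facts about such diffusions.

**(F1)** [2], [11, Chapters 3–4]. The process is either recurrent (it hits every ball a.s.) or transient ($|X_t|\to\infty$ a.s.). It is recurrent as soon as one ball is hit a.s. from every point. If it has a stationary distribution, the hitting time of every ball has finite mean from every point.

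**(F2)** [14, Theorem 6.1]. Suppose that $W\ge1$ is smooth, tends to infinity at infinity, and satisfies $\mathcal AW\le-cW+C$ with $c>0$. Then there is a unique stationary distribution. Its total variation distance from the law at time $t$, started at $x$, is at most $C'W(x)e^{-c't}$ with $c'>0$. We then call the process *exponentially ergodic*.

Define
$$P=\int_0^\infty e^{-tA^T}Me^{-tA}\,dt,\qquad\text{so that}\qquad A^TP+PA=M .$$
Let $a_1\ge\dots\ge a_d>0$ be the eigenvalues of $P$, and let $s=\sum_ia_i$.

Call a smooth function $V$ on $\mathbb R^d\setminus\{0\}$ *log-homogeneous* if $V(rx)=V(x)+\log r$ for all $r>0$. For such $V$, the difference $V-\log|x|$ is bounded and $x\cdot\nabla V=1$. The functions $\mathcal L_\eta V$, $q\Delta V$ and $q|\nabla V|^2$ are homogeneous of degree zero, hence bounded. The last one is also bounded away from zero.

On functions homogeneous of degree zero, $\mathcal L_\eta$ acts as an elliptic diffusion operator on the unit sphere. It has a unique invariant probability $\mu_\eta$, with a smooth positive density. By the Fredholm alternative, for smooth $f$ the equation $\mathcal L_\eta\phi=f$ on the sphere has a smooth solution if and only if $\mu_\eta(f)=0$. The solution is unique up to a constant. Following Khasminskii [11, Chapter 6], set
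$$\lambda(\eta)=\mu_\eta(\mathcal L_\eta\log|x|)=\int\Big(\tfrac\eta2(d-2)q(\theta)-\theta^TA\theta\Big)\mu_\eta(d\theta). \tag{2.4}$$
Then
$$\mu_\eta(\mathcal L_\eta V)=\lambda(\eta)\quad\text{for every log-homogeneous }V, \tag{2.5}$$
and there is a log-homogeneous $V_\eta$, unique up to a constant, with
$$\mathcal L_\eta V_\eta=\lambda(\eta). \tag{2.6}$$
The use of such corrected logarithms as Lyapunov functions is classical; see [1]. By (2.5) and (2.6), $\lambda(\zeta)-\lambda(\eta)=\frac{\zeta-\eta}2\mu_\zeta(q\Delta V_\eta)$. Hence $\lambda$ is continuous on $(0,\infty)$.

We will also use quadratic test functions. For a positive definite $R$, let $Q=x^TRx$ and $V=\frac12\log Q$. Differentiation gives
$$2Q\,\mathcal L_\eta V=\eta q\Big(\operatorname{tr}R-\frac{2|Rx|^2}{Q}\Big)-x^T(A^TR+RA)x. \tag{2.7}$$
The ratio $|Rx|^2/Q$ lies between the extreme eigenvalues of $R$.

We say that the dynamic *synchronizes at rate* $\gamma>0$ if there are constants $C,K$ such that, for all $x\neq y$, $t\ge0$ and $p>0$,
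$$\big(\mathbb E|v_t^x-v_t^y|^p\big)^{1/p}\le C|x-y|\,e^{-(\gamma-Kp)t},\qquad \limsup_{t\to\infty}\frac1t\log|v^x_t-v^y_t|\le-\gamma\ \text{ a.s.} \tag{2.8}$$

**Lemma 1.** *Let $V$ be log-homogeneous and $\gamma>0$. If $\mathcal L_\zeta V\le-\gamma$ for all $\zeta\in[0,\eta]$, then the dynamic synchronizes at rate $\gamma$.*

*Proof.* The difference $D$ of two solutions satisfies $dD=-AD\,dt+\sigma_t\,dB$ with a scalar $\sigma_t$. By (2.3), $\sigma_t^2=\zeta_tq(D_t)$ for some $\zeta_t\in[0,\eta]$. Until $D$ hits zero, Itô's formula gives
$$V(D_t)=V(D_0)+\int_0^t(\mathcal L_{\zeta_u}V)(D_u)\,du+\mathcal M_t,\qquad \langle\mathcal M\rangle_t\le2Kt,$$
where $\mathcal M$ is a local martingale and $K=\frac\eta2\sup q|\nabla V|^2$. The drift is bounded, so $V(D_t)$ cannot tend to $-\infty$ in finite time. Thus $D$ never hits zero, and $V(D_t)\le V(D_0)-\gamma t+\mathcal M_t$ for all $t$. Now (2.8) follows from $\mathbb Ee^{p\mathcal M_t}\le e^{Kp^2t}$ and $\mathcal M_t/t\to0$ a.s. ∎

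## 3 Existence of the stationary distribution

In this section the three matrices are arbitrary. Let $\gamma_0=\min_{x\ne0}q(x)/(2x^TPx)$.

**Theorem 1.** *(i) If $\lambda(\eta)<0$, the dynamic is exponentially ergodic. If $\lambda(\eta)=0$, it is null recurrent, that is, recurrent without a stationary distribution. If $\lambda(\eta)>0$, it is transient, and $t^{-1}\log|v_t|\to\lambda(\eta)$ a.s.*

*(ii) If $\eta(s-2a_d)<1$, then $\lambda(\eta)<0$ and the dynamic synchronizes at rate $\gamma_0(1-\eta(s-2a_d))$. If $\eta(s-2a_1)>1$, then $\lambda(\eta)>0$.*

*Proof.* (i) Write $V=V_\eta$, $\lambda=\lambda(\eta)$ and $\Gamma=\eta(1+q)|\nabla V|^2$. Outside the unit ball, $\Gamma$ lies between two positive constants, and
$$\mathcal Af(V)=f'(V)\big(\lambda+O(e^{-2V})\big)+\tfrac12f''(V)\,\Gamma. \tag{3.1}$$
Let $\tau_r$ be the hitting time of the ball $\{\|x\|\le r\}$, with $r$ large.

Suppose $\lambda<0$. For small $p>0$, (3.1) gives $\mathcal Ae^{pV}\le\frac{p\lambda}2e^{pV}$ outside this ball. Modify $e^{pV}$ smoothly inside the ball and apply (F2).

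Suppose $\lambda=0$. Outside the ball, (3.1) gives $\mathcal A\log V\le0$. Since $\log V\to\infty$, optional stopping shows that $\tau_r<\infty$ a.s., so the process is recurrent.

Next let $W=V-\log V$. Outside the ball, $\mathcal AW\ge0$ and $\eta(1+q)|\nabla W|^2$ is bounded. If $\mathbb E_x\tau_r$ were finite, the martingale part of $W(X_{t\wedge\tau_r})$ would be bounded in $L^2$. We would then have $W(x)\le\max_{\|y\|=r}W(y)$, which is false for large $x$. By (F1) there is no stationary distribution.

Suppose $\lambda>0$. For all small $p>0$, (3.1) gives $\mathcal Ae^{-pV}\le-\frac{p\lambda}2e^{-pV}$ outside the ball. By Dynkin's formula,
$$\mathbb P_x(\tau_r<\infty)+\mathbb E_x\int_0^{\tau_r}\|X_t\|^{-p}dt\le C\|x\|^{-p},\qquad \|x\|>r. \tag{3.2}$$
Hence the process is transient by (F1). After modifying $V$ smoothly near the origin, the drift of $V(X_t)$ tends to $\lambda$, and its martingale part has quadratic variation $O(t)$. Therefore $V(X_t)/t\to\lambda$ a.s.

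(ii) Take $R=P$ in (2.7). For $\zeta\ge0$,
$$\frac q{2Q}\big(\zeta(s-2a_1)-1\big)\le\mathcal L_\zeta V\le\frac q{2Q}\big(\zeta(s-2a_d)-1\big).$$
Since $s-2a_d\ge0$, the assertions follow from (2.5) and Lemma 1. ∎

**Remark 1.** Let $Q=x^TPx$, and let $D$ be as in Lemma 1. If $\eta s<1$, the drift of $Q(D_t)$ is at most $-(1-\eta s)q(D_t)$. Gronwall's inequality gives
$$\big(\mathbb E|v^x_t-v^y_t|^2\big)^{1/2}\le C|x-y|e^{-\gamma_0(1-\eta s)t},$$
and hence the same bound for the Wasserstein distance $\mathbb W_2$. If $\eta s\ge1$, then $\mathcal AQ=\eta s+(\eta s-1)q\ge1$, so no stationary distribution has finite variance. Thus $1/s$ is the classical mean-square threshold.

We have $s\le\operatorname{tr}\Sigma_g\operatorname{tr}\Sigma_H/(2h_{\min})\le1/(2\eta_0)$. So the range in Theorem 1(ii) strictly contains the mean-square range, which strictly contains (2.2).

## 4 Critical learning rate: uniqueness and synchronization

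In this section and the next we make the following assumption.

**(C)** *$H$ commutes with $\Sigma_g$ and with $\Sigma_H$.*

This is weaker than the codiagonalizability discussed in [5], because $\Sigma_g$ and $\Sigma_H$ need not commute. It holds for homogenized SGD on least squares, where the three matrices are proportional.

Under (C), $A=H$ commutes with $M$. After a rotation,
$$A=\operatorname{diag}(h_i),\qquad M=\operatorname{diag}(m_i),\qquad a_i=\frac{m_i}{2h_i}.$$
In particular, the $a_i$ are the eigenvalues of $\frac12H^{-1}\Sigma_g\Sigma_H$.

**Theorem 2.** *Assume (C). There is $\eta_c\in(0,\infty]$, finite if and only if $d\ge3$, with the following properties.*

*(i) For every $\eta>0$, we have $\lambda(\eta)=h(\eta)\,(\eta/\eta_c-1)$ with $h(\eta)\in[h_{\min},h_{\max}]$. The dynamic is exponentially ergodic for $\eta<\eta_c$, null recurrent for $\eta=\eta_c$, and transient for $\eta>\eta_c$.*

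*(ii) If $\eta<\eta_c$, the dynamic synchronizes at rate $h_{\min}(1-\eta/\eta_c)$.*

*(iii) If $\eta>\eta_c$, synchronization fails:*
$$\lim_{|x|\to\infty}\mathbb P\Big(\lim_{t\to\infty}\frac1t\log|v_t^{2x}-v_t^x|=\lambda(\eta)\Big)=1 .$$

*(iv) $\eta_c$ is nondecreasing in each $h_i$ and nonincreasing in each $m_i$.*

*Proof.* We first show that $V_\eta$ is subharmonic whenever $\lambda(\eta)\ge0$. The argument doubles the variables, as in [9]. It is an analytic counterpart of order-preserving couplings [4], for the order given by $|x_i|\le|y_i|$ for all $i$.

**Lemma 2.** *Assume (C) and $\lambda(\eta)\ge0$. Put $V=V_\eta$ and $N=\sum_ih_ix_i\partial_iV$. Then $x_i\partial_iV\ge0$ for every $i$. Consequently,*
$$h_{\min}\le N\le h_{\max},\qquad \tfrac\eta2q\Delta V=N+\lambda(\eta)\ge h_{\min}. \tag{4.1}$$

*Proof of Lemma 2.* The reflection $x_i\mapsto-x_i$ preserves (2.6), so it changes $V$ by a constant. It fixes some nonzero point, so the constant is zero. Thus $V$ is even in each coordinate.

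Consider $F(x,y)=V(x)-V(y)$ on
$$\mathcal K=\{(x,y):x\ne0,\ |x_i|\le|y_i|\text{ for all }i\}.$$
The function $F$ is invariant under a common dilation and vanishes on the diagonal. For $|y|=1$ it satisfies $F\le\log|x|+C$. Hence $F$ attains its maximum on $\mathcal K$ at some $(x,y)$. By evenness we may assume $0\le x_i\le y_i$ for all $i$.

Fix $i$. We use three variations that stay in $\mathcal K$.

- We may add the same small number, of either sign, to $x_i$ and $y_i$. Hence $\partial_iV(x)=\partial_iV(y)$ and $\partial_i^2V(x)\le\partial_i^2V(y)$.
- If $x_i<y_i$, we may move $x_i$ alone in either direction. In that case $\partial_iV(x)=\partial_iV(y)=0$.
- We may replace $x_i$ by $(1-t)x_i$ for small $t\ge0$. Hence $x_i\partial_iV(x)\ge0$.

It follows that $x_i\partial_iV(x)=y_i\partial_iV(y)\ge0$ for every $i$. These numbers sum to one, so $N(x)=N(y)\ge h_{\min}$. By (2.6) and the first variation,
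$$\frac{N(x)+\lambda(\eta)}{q(x)}=\frac\eta2\Delta V(x)\le\frac\eta2\Delta V(y)=\frac{N(x)+\lambda(\eta)}{q(y)}.$$
The numerator is positive, so $q(x)\ge q(y)$. Since $0\le x_i\le y_i$ and $m_i>0$, this forces $x=y$.

The maximum of $F$ is therefore zero, which means that $V$ is nondecreasing in each $|x_i|$. Now (4.1) follows from $\sum_ix_i\partial_iV=1$ and (2.6). This proves Lemma 2.

(i) Let $d\ge3$. By Theorem 1(ii), $\lambda(\eta)<0$ for small $\eta$. By (2.4), $\lambda(\eta)>0$ for large $\eta$. By continuity $\lambda$ has a zero. Choose any zero, call it $\eta_c$, and let $V=V_{\eta_c}$. Then $\frac12q\Delta V=N/\eta_c$, so
$$\mathcal L_\zeta V=\Big(\frac\zeta{\eta_c}-1\Big)N\quad\text{for all }\zeta\ge0,\qquad h_{\min}\le N\le h_{\max}. \tag{4.2}$$
If $d=2$, the harmonic function $V=\log|x|$ satisfies (4.2) with $\eta_c=\infty$.

In both cases (2.5) gives $\lambda(\eta)=(\eta/\eta_c-1)\mu_\eta(N)$. In particular, $\lambda$ has no other zero. The remaining assertions follow from Theorem 1(i).

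(ii) Apply Lemma 1 to the function $V$ in (4.2).

(iii) In this part let $V=V_\eta$ and $\lambda=\lambda(\eta)>0$. Let $X$ and $X'$ start at $x$ and $2x$, and put $D=X'-2X$. Then $D_0=0$ and
$$dD=-AD\,dt+\sqrt\eta\,\sigma\,dB,\qquad \sigma=\sqrt{1+\|X'\|^2}-2\sqrt{1+\|X\|^2}.$$
Take $r\ge2$ as in (3.2), and let
$$\tau=\tau_r\wedge\inf\{t:\|D_t\|\ge\|X_t\|/2\}.$$
On $\{\tau=\infty\}$, the norm of $X'-X=X+D$ stays between $\frac12\|X\|$ and $\frac32\|X\|$. By Theorem 1(i), it suffices to prove that $\mathbb P(\tau<\infty)\to0$ as $|x|\to\infty$.

The following estimates hold before $\tau$, with constants independent of $x$. Put $\sigma_0=\|X'\|-2\|X\|$. Then
$$|\sigma_0|\le\|D\|,\qquad \sigma=\sigma_0+O(\|X\|^{-1}).$$

Suppose first that $\|D\|\ge1$. Set
$$\xi=\frac{\sigma_0}{\|D\|},\qquad \kappa=1-\xi^2,\qquad e=\frac X{\|X\|},\qquad e'=\frac{X'}{\|X'\|}.$$
Direct expansion gives
$$\kappa\|D\|^2=2\|X\|\|X'\|\,\|e'-e\|^2,\qquad D-\sigma_0e=\|X'\|(e'-e).$$
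Since $\|X'\|\le\frac52\|X\|$, we get $\big\|D/\|D\|-\xi e\big\|^2\le\frac54\kappa$. Also $1-|\xi|\le\kappa$. So $D/\|D\|$ is within $C\sqrt\kappa$ of $\pm e$, where the sign is that of $\xi$ (either sign if $\xi=0$).

The field $g(x)=\|x\|\nabla V(x)$ is smooth, odd and homogeneous of degree zero. Therefore
$$|\xi g(D)-g(X)|\le C\sqrt\kappa. \tag{4.3}$$

Let $Y=V(D)-V(X)$. By (2.6) and (4.1), the drift of $V(D)$ is
$$\lambda-\Big(1-\frac{\sigma^2}{\|D\|^2}\Big)\frac\eta2(q\Delta V)(D)\le\lambda-h_{\min}\kappa+\frac C{\|X\|}.$$
The drift of $V(X)$ is $\lambda+O(\|X\|^{-2})$. The martingale part of $dY$ is
$$\sqrt\eta\,\big(\xi g(D)-g(X)+O(\|X\|^{-1})\big)\cdot dB .$$
By (4.3), for $0<p\le1$ the drift of $e^{pY}$ is at most
$$pe^{pY}\big(-h_{\min}\kappa+Cp\kappa+C\|X\|^{-1}\big).$$
Fix $p$ so small that $Cp\le h_{\min}$ and (3.2) holds. Since $Y$ is bounded above before $\tau$, this drift is at most $C\|X\|^{-p}$.

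Now choose a smooth $U\ge0$ on $\mathbb R^d$ that equals $e^{pV}$ on $\{\|x\|\ge1\}$. Put $Z=U(D)e^{-pV(X)}$. When $\|D\|\ge1$, we have $Z=e^{pY}$. When $\|D\|\le1$, the Itô coefficients of $U(D)$ and $V(X)$ are bounded. In both cases the drift of $Z$ is at most $C\|X\|^{-p}$.

By localization and (3.2), $\mathbb EZ_{t\wedge\tau}\le C\|x\|^{-p}$ for all $t$. On $\{\tau<\tau_r\}$ we have $\|D_\tau\|=\|X_\tau\|/2\ge1$, so $Z_\tau$ is bounded below by a positive constant. Using (3.2) once more, we conclude that $\mathbb P(\tau<\infty)\le C\|x\|^{-p}$.

(iv) We may assume $d\ge3$. Let $V=V_{\eta_c}$, and let primes refer to parameters $h_i'\ge h_i$ and $m_i'\le m_i$. By Lemma 2,
$$\mathcal L'_{\eta_c}V=\frac{\eta_c}2(q'-q)\Delta V-\sum_i(h_i'-h_i)x_i\partial_iV\le0 .$$
By (2.5), $\lambda'(\eta_c)\le0$. Part (i) then gives $\eta_c'\ge\eta_c$. ∎

**Remark 2.** The estimates in [5] give the mean-square rate $h_{\min}(1-\eta/\eta_0)$. Theorem 2(ii) gives a pathwise rate of the same form with $\eta_0$ replaced by $\eta_c$. By part (iii), no larger number can take the place of $\eta_c$.

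## 5 Critical learning rate: optimal bounds

The numbers $a_i$ determine the mean-square threshold. In this section we find the exact set of critical learning rates compatible with them.

**Theorem 3.** *Assume (C) and $d\ge3$.*

*(i) We have*
$$\underline s:=\sum_{i=3}^da_i\ \le\ \frac1{\eta_c}\ \le\ \sum_{i=1}^{d-2}a_i=:\overline s . \tag{5.1}$$
*Both inequalities are strict unless all the $a_i$ are equal.*

*(ii) Let $a_1\ge\dots\ge a_d>0$ be given, not all equal. Every number in $(\underline s,\overline s)$ equals $1/\eta_c$ for some diagonal $H,\Sigma_g,\Sigma_H$ with these values of the $a_i$.*

*(iii) Let $J=\int_0^\infty\det(I+t\Sigma_g\Sigma_H)^{-1/2}dt$. Then $h_{\min}J\le\eta_c\le h_{\max}J$. In particular, $\eta_c=hJ$ when $H=hI$.*

*Proof.* (i) Use (2.7) with $R=\operatorname{diag}(r_i)$. For $r_i=\max(a_i,a_{d-1})$ we have $\operatorname{tr}R-2a_{d-1}=\overline s$. So at $\eta=1/\overline s$,
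$$2Q\,\mathcal L_\eta V=-2\eta q\Big(\frac{|Rx|^2}Q-a_{d-1}\Big)-\sum_i\Big(\frac{r_i}{a_i}-1\Big)m_ix_i^2\le0 .$$
For $r_i=\min(a_i,a_2)$ we have $\operatorname{tr}R-2a_2=\underline s$. So at $\eta=1/\underline s$,
$$2Q\,\mathcal L_\eta V=2\eta q\Big(a_2-\frac{|Rx|^2}Q\Big)+\sum_i\Big(1-\frac{r_i}{a_i}\Big)m_ix_i^2\ge0 .$$
Either expression vanishes identically only if $R$ is a multiple of $I$ and $r_i=a_i$ for all $i$. Since $\mu_\eta$ has a positive density, (2.5) and Theorem 2(i) give the assertion.

(ii) We approach the endpoints by making two coordinates much slower than the others.

**Lemma 3.** *Fix the numbers $a_i$ and two distinct indices $j,k$. Let $F$ be the set of the other indices. Put $h_j=h_k=\varepsilon$, $h_i=1$ for $i\in F$, and $m_i=2a_ih_i$ for all $i$. Then $1/\eta_c\to\sum_{i\in F}a_i$ as $\varepsilon\to0$.*

*Proof of Lemma 3.* The ordering of the $a_i$ plays no role here. By Theorem 2(iv), $\eta_c$ lies between the critical rates obtained by replacing both $a_j,a_k$ with their maximum or with their minimum. So we may assume $a_j=a_k$.

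Fix $\eta$, and put $T_i=\eta a_i$, $\beta=\eta a_j$ and $T=\sum_{i\in F}T_i$. Assume $T\ne1$. By Theorem 2(i), it suffices to show that $\lambda(\eta)$ has the sign of $T-1$ for small $\varepsilon$.

Set
$$u=\sum_{i\in F}T_ix_i^2,\qquad w=\beta(x_j^2+x_k^2),\qquad r=\frac uw,\qquad \bar T=\frac1u\sum_{i\in F}T_i^2x_i^2 .$$
Then $\frac\eta2q=u+\varepsilon w$, and $\bar T$ is a convex combination of the $T_i$, $i\in F$. For $V=\frac12f(u,w)$ and $u,w>0$, the chain rule gives
$$\mathcal L_\eta V=(u+\varepsilon w)\big[Tf_u+2\bar Tuf_{uu}+2\beta(f_w+wf_{ww})\big]-uf_u-\varepsilon wf_w. \tag{5.2}$$

Choose $\chi_*>0$ such that $\beta-\chi_*T_i$ has the sign of $T-1$ for all $i\in F$. Given $\delta\in(0,1)$, choose $r_0\in(0,\delta)$ and a smooth positive monotone function $\chi$ with
$$\chi=1\text{ on }[0,r_0],\qquad \chi=\chi_*\text{ on }[\delta,\infty),\qquad |r\chi'/\chi|\le\delta .$$
This is possible for small $r_0$, by varying $\log\chi$ slowly as a function of $\log r$. Define
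$$f=\log w+\phi(r),\qquad \phi(r)=\int_0^r\frac{\chi(t)}{1+t\chi(t)}\,dt .$$
For $r\le r_0$ we have $f=\log(w+u)$. For $r\ge\delta$ we have $f=\log(w+\chi_*u)+\text{const}$. Hence $V=f/2$ extends to a smooth log-homogeneous function.

Let $\ell=(1+r\chi'/\chi)/(1+r\chi)$. Then $r\phi''=(\ell-1)\phi'$, and
$$wf_u=\phi',\qquad wuf_{uu}=(\ell-1)\phi',\qquad wf_w=\phi'/\chi,\qquad w(f_w+wf_{ww})=r\ell\phi' .$$
Substituting into (5.2), we obtain
$$\mathcal L_\eta V=\phi'\Big[(r+\varepsilon)\Theta+\varepsilon\Big(1-\frac1\chi\Big)\Big],\qquad \Theta=T-1+2\bar T(\ell-1)+2\beta r\ell. \tag{5.3}$$

For $r\le\delta$ we have $\ell=1+O(\delta)$, so $\Theta=T-1+O(\delta)$, with constants independent of $\delta$ and $\varepsilon$. For $r\ge\delta$ we have $\ell-1=-\chi_*r\ell$, so
$$\Theta=T-1+2r\ell(\beta-\chi_*\bar T),$$
and the last term has the sign of $T-1$. We can therefore fix $\delta$ so that $\Theta/(T-1)\ge\frac12$ everywhere.

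The term $\varepsilon(1-1/\chi)$ in (5.3) vanishes for $r\le r_0$. For $r\ge r_0$ and small $\varepsilon$, its absolute value is less than $r_0|T-1|/2$. Since $\phi'>0$, the function $\mathcal L_\eta V$ has the strict sign of $T-1$ on $\{u,w>0\}$. This set has full $\mu_\eta$-measure, so (2.5) proves Lemma 3.

We return to part (ii). Take $H=\operatorname{diag}(h_i)$, $\Sigma_g=I$ and $\Sigma_H=\operatorname{diag}(2a_ih_i)$. Rescaling $\mathcal L_\eta$ shows that
$$\eta_c(th,t'm)=(t/t')\,\eta_c(h,m),\qquad t,t'>0.$$
By Theorem 2(iv), changing each $h_i$ by a factor in $[1/t,t]$, with the $a_i$ fixed, changes $\eta_c$ by a factor in $[t^{-2},t^2]$. Hence $1/\eta_c$ is continuous in $h\in(0,\infty)^d$, and its range is an interval.

By Lemma 3 with $\{j,k\}=\{1,2\}$ and $\{j,k\}=\{d-1,d\}$, the closure of this interval contains $\underline s$ and $\overline s$. This proves (ii).

(iii) Let $H=hI$. The drift is radial, so on the sphere $\mathcal L_\eta$ is $\frac\eta2q$ times the spherical Laplacian. Thus $\mu_\eta$ is proportional to $q^{-1}\nu$, where $\nu$ is the uniform probability.

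For a standard Gaussian vector $G$, the radius and direction are independent, and $\mathbb E|G|^{-2}=1/(d-2)$. Therefore
$$\frac{\nu(q^{-1})}{d-2}=\mathbb E\frac1{q(G)}=\int_0^\infty\mathbb Ee^{-tq(G)}dt=\int_0^\infty\det(I+2tM)^{-1/2}dt=\frac J2 .$$
By (2.4), $\lambda(\eta)=\eta/J-h$, so $\eta_c=hJ$. The general case follows from Theorem 2(iv). ∎

**Remark 3.** (i) For identity matrices, (2.2) requires $\eta<d^{-3}$, the mean-square threshold is $2/d$, and $\eta_c=2/(d-2)$. By Theorem 3(ii), the ratio of $\eta_c$ to the mean-square threshold is unbounded in every fixed dimension $d\ge3$. By (5.1), this ratio tends to one when $a_1/s\to0$.

(ii) For homogenized SGD, normalized so that $\Sigma_g=\Sigma_H=H$ with eigenvalues $h_1\ge\dots\ge h_d$, we obtain
$$\frac2{\operatorname{tr}H-h_{d-1}-h_d}\le\eta_c\le\frac2{\operatorname{tr}H-h_1-h_2}.$$

## 6 Critical learning rate: from commuting to non-commuting

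In this section we show that a single critical learning rate need not exist without (C). The mechanism is the destabilization of a shear by noise, known from [18, 7]; see also [6] for linear planar systems.

**Theorem 4.** *For every $d\ge2$, there are positive definite $H,\Sigma_g,\Sigma_H$ and learning rates $\eta_1<\eta_2<\eta_3$ such that the dynamic is exponentially ergodic at $\eta_1$ and $\eta_3$, and transient at $\eta_2$.*

*Proof.* We begin with $d=2$. Let $k=40$ and
$$H_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \Sigma_g=\operatorname{diag}(1,k^2),\qquad \Sigma_H=\Sigma_g^{-1}.$$
Then $M=I$, and the drift matrix is
$$A_0=\begin{pmatrix}2&k\\1/k&2\end{pmatrix}.$$
Put $\alpha=(k+1/k)/2$ and $\omega=(k-1/k)/2$. Let $\varphi$ be the polar angle plus $\pi/4$. The operator on the circle is
$$\tfrac\eta2\partial_\varphi^2+(\omega-\alpha\sin2\varphi)\partial_\varphi ,$$
and (2.4) becomes
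$$\lambda_0(\eta)=-2+\alpha\operatorname{Re}c_1,\qquad c_n:=\mu_\eta(e^{2in\varphi}).$$
Testing invariance on $e^{2in\varphi}$ gives
$$2(n\eta-i\omega)c_n=\alpha(c_{n-1}-c_{n+1}),\qquad n\ge1 .$$
All $c_n$ have modulus at most one, so $|c_n|\le\alpha/(n\eta)$. Hence $\lambda_0(\eta)\le-2+\alpha^2/\eta$, which is negative at $\eta_3=\alpha^2$.

At $\eta_2=2\alpha$ we have $|c_2|\le\frac14$ and $c_1=\alpha(1-c_2)/(2(\eta_2-i\omega))$. Since $\omega<\alpha$,
$$\operatorname{Re}c_1\ge\frac{\alpha\eta_2}{2(\eta_2^2+\omega^2)}-\frac{\alpha|c_2|}{2\eta_2}\ge\frac15-\frac1{16}>\frac18 .$$
As $\alpha>20$, this gives $\lambda_0(\eta_2)>0$. By Theorem 1(ii), $\lambda_0(\eta_1)<0$ for some $\eta_1<\eta_2$. Theorem 1(i) completes the planar case.

Now let $d\ge3$, and write $x=(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$. For $L\ge1$ take
$$H=H_0\oplus LI,\qquad \Sigma_g=\operatorname{diag}(1,k^2)\oplus I,\qquad \Sigma_H=\Sigma_g^{-1}.$$
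Then $M=I$ and $A=A_0\oplus LI$. It suffices to prove that $\lambda(\eta)\to\lambda_0(\eta)$ as $L\to\infty$, for each fixed $\eta$. The constants below do not depend on $L$.

Let $\rho=|z|^2/|x|^2$. Then $|x|^2|\nabla\rho|^2=4\rho(1-\rho)$, and
$$\mathcal L_\eta\rho=-2\eta+\eta d(1-\rho)+2\rho\,\frac{y^TA_0y}{|x|^2}-2L\rho(1-\rho).$$
Since $|y^TA_0y|/|x|^2\le C(1-\rho)$, it follows that
$$\mathcal L_\eta\rho^3\le-6\eta\rho^2+3\rho^2(1-\rho)(C-2L\rho)\le-6\eta\rho^2+C'L^{-2}.$$
Integrating against $\mu_\eta$ gives $\mu_\eta(\rho^2)=O(L^{-2})$.

Let $V^0(y)$ solve (2.6) for the planar system. Let $\psi$ be smooth, with $\psi=1$ on $[0,\frac13]$ and $\psi=0$ on $[\frac23,1]$. The function
$$V=\log|x|+\psi(\rho)\big(V^0(y)-\log|x|\big)$$
is log-homogeneous. For $\rho<\frac13$,
$$\mathcal L_\eta V=\lambda_0(\eta)+\tfrac\eta2|z|^2\Delta V^0(y)=\lambda_0(\eta)+O(\rho).$$
Elsewhere $\mathcal L_\eta V=O(L)$. Thus $|\mathcal L_\eta V-\lambda_0(\eta)|\le C(\rho+L\rho^2)$ everywhere. By (2.5) and the Cauchy–Schwarz inequality, $|\lambda(\eta)-\lambda_0(\eta)|=O(1/L)$. ∎

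**Remark 4.** For $d\ge3$, (2.4) shows that the dynamic is transient again for large $\eta$, so these examples have at least three transitions. For arbitrary matrices, Theorem 1(ii) confines all transitions to the window $s-2a_1\le1/\eta\le s-2a_d$.
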